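# Competitive Admission for Multi-Turn Semantic Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantic cache can reuse only responses that its large language model (LLM) has generated, so every hit gives up a response that might have served later requests. In multi-turn conversations, where reuse losses are neither symmetric nor metric, generating only on a miss can cost a linear factor more than a clairvoyant cache. We determine how close an online cache can get. Consider $J$ i.i.d. conversations with arbitrarily dependent turns and arbitrary reuse losses, each costing at most $B$ times the cheapest LLM call. The optimal competitive ratio is $\Theta(B\log J/\log(B+1))$, attained by a randomized admission rule, DWA-MT. If the conversation law is known, it is $\Theta(\log J+B\log J/\log(B\log J))$. Both rates hold with universal constants once $\log J\gtrsim\log^3(B+1)$. For fixed $B$, a cache of $O(k\log^2J)$ responses is $O(\log J)$-competitive against a clairvoyant with $k$ slots.

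## 1 Introduction

Semantic caching reduces LLM serving cost by answering a request with a response stored earlier. Atalar et al. (2026a) model it for conversations. A fresh response at state $z$ costs $c(z)$, and reusing the response of state $u$ incurs a loss $\rho(z,u)$. They find that embedding distance predicts this loss poorly, and therefore allow $\rho$ to be learned, masked and asymmetric. Their benchmark is a fixed cache, for which it is optimal to take the cheaper option at every turn.

A cache that fills from its own traffic faces a second decision. An LLM call also produces a response that can be kept, and a hit produces none. A tutor's generic reply may suit thousands of later turns and yet never be generated, because the requests that would produce it are always hits. We ask: *when should a cache call the LLM although it could reuse, and how much does it lose by not knowing the future?*

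Three features make this hard. A response can be generated only while its request is being served, and that state may never return. Without a triangle inequality, a response that can replace another on one request need not replace it elsewhere. Finally, the turns of a conversation are dependent, so one missing response can spoil all of them. We obtain the following.

- **Model** (Section 2): competitive analysis against a clairvoyant that obeys the same rules and may reuse within and across conversations. Insert-on-miss has ratio $\Omega(J)$.
- **Known law** (Section 3): the optimal ratio is $\Theta(\log J+B\log J/\log(B\log J))$.
- **Unknown law** (Section 4): the optimal ratio is $\Theta(B\log J/\log(B+1))$. DWA-MT attains it in polynomial time with no assumption on $\rho$.
- **Budgets** (Section 5): a logarithmic ratio holds against a budgeted clairvoyant with polylogarithmically more slots, and some augmentation is necessary.

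**Related work.** Liu et al. (2025) and Atalar et al. (2026a,b) bound regret against a curvature-dependent multiple of the loss of a fixed cache. Their bounds grow with the number of states or net points. Biton and Friedman (2026) show that clairvoyant semantic caching is NP-hard and report large gaps between clairvoyant and online policies. Kulkarni et al. (2026) compare eviction rules under insert-on-miss. Similarity caching has been studied under adversarial requests (Chierichetti et al., 2009) and stochastic ones, including randomized insertion on approximate hits (Garetto et al., 2020).

With metric losses, unit costs and single turns, our problem is a form of online facility location, which has constant ratio in random order (Meyerson, 2001; Kaplan et al., 2023). The closest non-metric results are the logarithmic ratios for set cover with a known law (Grandoni et al., 2013) and for set cover and facility location in random order (Gupta et al., 2021, 2024, 2025). They allow arbitrary costs, but need every facility to be listed in advance and purchasable at any time. Online dominating set is also usually studied with earlier vertices still purchasable (Boyar et al., 2016; Doron-Arad et al., 2026). Boyar et al. set aside the variant with irrevocable rejections because its adversarial ratio is linear. Our case $B=1$ contains that variant and gives it ratio $\Theta(\log J)$ under i.i.d. arrivals, against the best solution in which each unselected vertex has an earlier selected neighbor.

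We borrow three ideas: crediting a facility with past savings (Fotakis, 2007), the principle that a loss either improves the weights or signals that sampling will cover well (Gupta et al., 2021), and capping multiplicative weights so that they can filter a stream (Domingo and Watanabe, 2000).

## 2 System Model

### 2.1 Serving a Stream of Conversations

**Conversations.** A conversation is a sequence of between $1$ and $T$ states in a measurable space. The stream $C_1,\dots,C_J$ is i.i.d., the turns within a conversation may be arbitrarily dependent, and $N:=JT$ with $J\ge2$. As in Assumption 1 of Atalar et al. (2026a), serving decisions do not affect the stream. Sums over $z\in C$ run over turns, with multiplicity.

**Costs.** We scale costs so that $c(z)\in[1,\kappa]$, and set $B:=\kappa T$. The reuse loss $\rho(z,u)\ge0$ is any measurable function. A policy can evaluate $c$ and $\rho$ on the states it has seen; Section 4.2 treats estimates. A set $\mathcal M$ of stored states serves $z$ at loss
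$$g_{\mathcal M}(z):=\min\Big\{c(z),\ \min_{u\in\mathcal M}\rho(z,u)\Big\}.$$

**Policies.** The cache starts empty. At each turn a policy either reuses a stored response or calls the LLM on the current state. After a call it may *admit* the response to the cache. There is no other way to obtain a response. Policies may randomize, and capacity is unlimited until Section 5.

### 2.2 The Clairvoyant Benchmark

Let $\mathrm{OPT}\ge1$ be the least cost achievable under these rules when the whole stream is known in advance. A policy is *$R$-competitive* if its expected cost is at most $R\cdot\mathbb E\,\mathrm{OPT}$ under every conversation law. We write $\mathsf R$ for the best ratio achievable for all $c$ and $\rho$, given $J,T,\kappa$. We write $\mathsf R^{\rm known}$ when the policy may also depend on the law.

*Insert-on-miss* calls the LLM exactly when no stored response is cheaper, and admits every generated response.

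**Proposition 2.1 (Insert-on-miss).** *Even for $B=1$, insert-on-miss has ratio at least $(J-1)/27$.*

Our upper bounds compare with any set of responses chosen in hindsight. A *selection* $S$ is a set of turns. We write $(i,u)\in S$ for a selected turn of conversation $i$ with state $u$, and $S_{<j}$ for the states selected before conversation $j$. Define
$$c(S):=\sum_{(i,u)\in S}c(u),\qquad \mathrm{res}(S):=\sum_j\sum_{z\in C_j}g_{S_{<j}}(z),\qquad \Phi(x):=\mathbb E\min_S\{\mathrm{res}(S)+x\,c(S)\}.$$

**Lemma 2.2 (Selections).** *The calls $S^*$ of an optimal schedule satisfy $c(S^*)\le\mathrm{OPT}$ and $\mathrm{res}(S^*)\le B\cdot\mathrm{OPT}$. Hence $\Phi(x)\le(x+B)\,\mathbb E\,\mathrm{OPT}$. Shortening the stream does not increase $\Phi$.*

Our bounds match when
$$\ln J\ge C_0\ln^3(B+1)\tag{1}$$
for a sufficiently large universal constant $C_0$. Hidden constants are universal except in Section 5 and its proof.

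## 3 Oracle Admission with a Known Law

We begin with a known law, so that the only handicap is not knowing the realized stream.

**Theorem 3.1 (Optimal ratio with a known law).** *Under (1),*
$$\mathsf R^{\rm known}=\Theta\Big(\log J+\frac{B\log J}{\log(B\log J)}\Big).$$

The policy for long streams admits each state about $\log J$ times as often as the clairvoyant does on average. We make no claim about its running time.

The two terms have different causes. The clairvoyant can pick two responses that complement each other, while an online policy must accept the first before seeing the second and needs $\log J$ responses instead. The clairvoyant can also pick a response that happens to fit several future conversations, each worth $B$. For fixed $B$ the first effect eventually dominates, so the leading order does not depend on $B$. Appendix C has the proof.

## 4 Online Admission with an Unknown Law

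A new deployment does not know its law. It must learn which responses are valuable from the losses it suffers.

### 4.1 Algorithm Design of DWA-MT

> **Algorithm 1.** DWA-MT: Decayed-Weight Admission for Multi-Turn Caching
>
> **Require:** $T$, $\kappa$, rate $\eta\in(0,1]$
>
> 1. For copies $a=1,2,3$, set $\mathcal M^a\gets\emptyset$ and $v^a(\cdot)\equiv1/B$.
> 2. **For** steps $j=1,2,\dots$, and $a=1,2,3$ within each step:
> 3. &emsp; Let $C$ be the next conversation, and set $\mathcal M\gets\mathcal M^a$.
> 4. &emsp; **For** each turn $z$ of $C$, independently:
> 5. &emsp;&emsp; With probability $\min\{1,v^a(z)/j^2\}$, call the LLM and admit $z$ to $\mathcal M^a$.
> 6. &emsp;&emsp; Otherwise serve $z$ at loss $g_{\mathcal M^1\cup\mathcal M^2\cup\mathcal M^3}(z)$ and store nothing.
> 7. &emsp; For every state $u$, let $s(u)\gets\sum_{z\in C}\big(g_{\mathcal M}(z)-\rho(z,u)\big)_+$.
> 8. &emsp; Set $v^a(u)\gets v^a(u)+\eta\min\{v^a(u),\,j^2/T\}\,s(u)/c(u)$.

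The design has four parts. (i) *Credit.* The weight of $u$ grows with the loss $s(u)$ that its response would have saved, whether or not $u$ has appeared. Admission ignores whether the current request is a hit. (ii) *Decay.* Dividing by $j^2$ suppresses responses that have stopped earning credit. (iii) *Capped growth.* Above probability $1/T$ the weights grow additively, since one conversation may offer $T$ responses that save the same loss. (iv) *Three copies.* A loss is incurred only if three independent copies all fail to prevent it, which gains a factor $\log(B+1)$ in the analysis.

Lines 7–8 are evaluated lazily. The algorithm logs past states and their values $g_{\mathcal M}(z)$, and replays the log when a state arrives. This takes $O(N)$ evaluations of $\rho$ per request. Letting Line 6 also use the responses generated on misses, for instance through a session buffer, can only lower the cost.

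### 4.2 Theoretical Results

Let $A$ and $G$ be the total costs paid in Lines 5 and 6, and set
$$\Lambda:=\frac{B\ln(\kappa J^2)}{\ln(1+\eta B)}+\frac{6B\log_2(2T)}{\eta}.$$

**Theorem 4.1 (Cost of DWA-MT).** *For every law, all $c,\rho$ and every $\eta\in(0,1]$,*
$$\mathbb E\,G\le730\,\Phi(2\Lambda),\qquad \mathbb E\,A\le6+288\,\eta\,\big(\Phi(2\Lambda+B\ln N)+B\big).$$

A response $u$ earns credit at most $\Lambda c(u)$ while its admission probability is low. Conversely, the expected growth of the weights is bounded by the expected drop in future loss, and decay converts this into a bound on $A$. The main difficulty is that the clairvoyant selects its responses after seeing the same conversations that train the weights. A union bound over its choices costs $B\ln N$ per response, which is affordable only in $A$, where it is multiplied by $\eta$. For $G$, we run the clairvoyant on a random mixture of two copies' streams and charge each selected response to the copy that did not see it.

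**Theorem 4.2 (Lower bound).** *For $J\ge B$,*
$$\mathsf R\ge\frac B{16}\Big\lfloor\frac{\ln(J/B)}{\ln(4B+2)}\Big\rfloor,$$
*even for symmetric reuse losses with only two values.*

**Corollary 4.3 (Optimal ratio).** *With $\eta=1/\log_2(B+1)$, DWA-MT has ratio $O\big(B\log J/\log(B+1)+B\log^2(B+1)\big)$ without knowing $J$. Under (1),*
$$\mathsf R=\Theta\Big(\frac{B\log J}{\log(B+1)}\Big).$$

The ratio involves no curvature, dimension or number of states, and asymmetry changes it by at most a constant factor. Comparing with Theorem 3.1, on long streams an unknown law costs a factor $\Theta(B/\log(B+1))$. This is constant for single turns of equal cost, and nearly linear in the conversation length.

Because $\rho$ is arbitrary, the result also applies to learned losses. Let $\bar c\ge c$ and $\bar\rho\ge\rho$ be pessimistic estimates from independent logs, as in Atalar et al. (2026a), with $\bar c\le\kappa$. The true cost of running DWA-MT on $(\bar c,\bar\rho)$ is at most its estimated cost. That is at most the ratio above times $\mathbb E[\mathrm{OPT}+\Delta]$, where $\Delta$ sums the estimation gaps along the clairvoyant's decisions.

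## 5 Admission with a Cache Budget

Let $\mathrm{OPT}_k$ be the cost of the best clairvoyant that stores at most $k$ responses at a time and may evict freely. Budgets count stored responses; the state log is not counted.

**Theorem 5.1 (Budgeted caches).** *Fix $T$ and $\kappa$.*

*(a) Given $J$ and $k$, but not the law, some policy never stores more than $O(k\log^2J)$ responses and has expected cost $O(\log J)\,\mathbb E\,\mathrm{OPT}_k$.*

*(b) For $k\ge2$, every policy has ratio $\Omega(\log J)$ against $\mathrm{OPT}_k$, even with a known law. If it stores at most $\frac18\log_2J$ responses, its ratio is $\Omega(J^{1/8})$.*

The rate $\eta$ trades admissions against serving loss. The policy in (a) restarts DWA-MT with half the rate whenever its cost crosses a threshold.

## 6 Conclusion

A semantic cache should sometimes call the LLM on a hit. Doing so according to past savings gives the optimal competitive ratio for arbitrary reuse losses. We have not optimized constants or evaluated the rule empirically. Three questions remain: the exact ratio on streams too short for (1), the exact augmentation needed in Theorem 5.1, and guarantees when $\rho$ is learned during the stream.

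## A Proofs for Section 2

**Hard instances.** All lower bounds use two kinds of conversation. A *source* is a single turn of cost $1$. A *target* consists of $T$ distinct states of cost $\kappa$. They share a label and a tag drawn uniformly from $[0,1]$, so target states almost surely never recur. Each instance specifies which sources *fit* which labels.

We set $\rho(z,u)=0$ if $z=u$, if both are sources, or if one is a source that fits the label of the other. Otherwise $\rho(z,u)=\kappa$. Thus one stored source serves all sources for free, and a target costs $B$ unless a stored source fits it.

### A.1 Proof of Proposition 2.1

Let $T=\kappa=1$. A conversation is the source $x_0$, the source $x_1$ or a target, each with probability $1/3$. Only $x_1$ fits the targets. The clairvoyant generates the first source and the first $x_1$. At most one target precedes the first $x_1$ in expectation, so $\mathbb E\,\mathrm{OPT}\le3$.

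With probability $1/3$ the stream starts with $x_0$. Insert-on-miss then never generates $x_1$ and pays for every target. Its expected cost is at least $(J-1)/9$. ∎

### A.2 Proof of Lemma 2.2

Clearly $c(S^*)\le\mathrm{OPT}$. If the schedule makes a call in conversation $j$, it pays at least $1$ there, while the $j$-th term of $\mathrm{res}(S^*)$ is at most $B$. Otherwise it uses only $S^*_{<j}$ and pays at least that term. For the last claim, restrict a selection to a prefix of the stream. ∎

## B Lemmas on Admission Processes

**Slices.** A *slice* is a pair $\sigma=(z,\theta)$ with $0\le\theta<c(z)$. A state $u$ *covers* $\sigma$ if $\rho(z,u)\le\theta$. For a conversation $C$, write
$$\int_C\varphi:=\sum_{z\in C}\int_0^{c(z)}\varphi(z,\theta)\,d\theta,\qquad \int\varphi\,d\nu:=\mathbb E_C\int_C\varphi,$$
where $\mathbb E_C$ averages over a fresh conversation. Both measures have mass at most $B$. The slices of $z$ not covered by $\mathcal M$ have mass $g_{\mathcal M}(z)$. Those among them covered by $u$ have mass $(g_{\mathcal M}(z)-\rho(z,u))_+$.

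**Admission processes.** An *admission process* reads $n\le J$ i.i.d. conversations, one per step. In step $j$ it admits each turn $u$ independently with probability $p_j(u)$, where the function $p_j$ is determined by earlier steps. Given those steps, the probability that step $j$ admits a state covering $\sigma$ is
$$h_j(\sigma):=\mathbb E_C\Big[1-\prod_{u\in C[\sigma]}(1-p_j(u))\Big],$$
where $C[\sigma]$ is the set of turns of $C$ that cover $\sigma$. With $\max\emptyset:=0$,
$$h_j(\sigma)\ge\mathbb E_C\max_{u\in C[\sigma]}p_j(u),\qquad h_j(\sigma)\ge\tfrac12\,\mathbb E_C\sum_{u\in C[\sigma]}\min\{p_j(u),1/T\}.\tag{2}$$
The second bound holds because the sum is at most $1$ and $1-e^{-y}\ge y/2$ on $[0,1]$.

A slice is *open* at step $j$ if no state admitted earlier covers it. It is *stalled* if it is open and $h_j(\sigma)\le3/(2j)$. Let $\delta_j(\sigma)$ and $\beta_j(\sigma)$ be the probabilities that $\sigma$ is open and stalled, respectively. For $1\le i<j$, a state $u$ is *$i$-ripe* at step $j$ if $p_j(u)\ge(i+1)/j$.

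**Lemma B.1 (Stalled slices dominate).** *For every slice and $r\in\{1,3\}$, $\sum_{j\le n}\delta_j^r\le3^r\sum_{j\le n}\beta_j^r$.*

*Proof.* We have $\delta_j-\delta_{j+1}=\mathbb E[h_j\mathbf 1\{\text{open}\}]\ge\frac3{2j}(\delta_j-\beta_j)$. Since $\delta_{j+1}\le\delta_j$,
$$\delta_j^r-\beta_j\delta_j^{r-1}\le\tfrac{2j}3\,\delta_j^{r-1}(\delta_j-\delta_{j+1})\le\tfrac{2j}3(\delta_j^r-\delta_{j+1}^r).$$
Summation by parts gives $\sum_jj(\delta_j^r-\delta_{j+1}^r)\le\sum_j\delta_j^r$. Hence $\sum_j\delta_j^r\le3\sum_j\beta_j\delta_j^{r-1}$, and Hölder's inequality finishes the proof. ∎

**Lemma B.2 (Ripe states are rare).** *Fix a history in which $\sigma$ is stalled at step $j$. Let $b_i$ be the probability that a fresh conversation contains a state that covers $\sigma$ and is $i$-ripe at step $j$. Then $\sum_{i<j}b_i\le3/2$ and $\prod_{i<j}(1-b_i)\ge1/16$.*

*Proof.* Let $Y:=j\max_{u\in C[\sigma]}p_j(u)$. Then $\mathbb EY\le3/2$ by (2), and $b_i=\Pr(Y\ge i+1)$. So $\sum_ib_i\le3/2$, and $b_i\le3/4$ by Markov's inequality. Finally, $1-b\ge4^{-4b/3}$ on $[0,3/4]$. ∎

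**Lemma B.3 (Replay on an independent stream).** *For $\lambda>0$, define*
$$\phi_{ij}(\sigma,u):=\mathbf 1\{u\text{ covers }\sigma\}\Pr(\text{at step }j,\ \sigma\text{ is stalled and }u\text{ is not }i\text{-ripe}),$$
$$W_i(u):=\frac1\lambda\sum_{i<j\le n}\int\big(e^{\lambda\phi_{ij}(\sigma,u)}-1\big)\,d\nu(\sigma).$$
*Let $S$ be any selection computed from an independent stream $D_1,\dots,D_n$. Then*
$$\frac1{16}\sum_{j\le n}\int\beta_j\,d\nu\le\mathbb E\Big[\mathrm{res}(S)+\sum_{(i,u)\in S}\Big(W_i(u)+\frac{B\ln N}\lambda\Big)\Big]+\frac B\lambda.$$

*Proof.* Given $D$, let $y_j(\sigma)$ be the probability that $\sigma$ is stalled at step $j$ and that no $D_i$ with $i<j$ contains a state that covers $\sigma$ and is $i$-ripe at step $j$. It depends only on $D_1,\dots,D_{j-1}$, and $\mathbb Ey_j(\sigma)\ge\beta_j(\sigma)/16$ by Lemma B.2. So the left side is at most $\mathbb E\sum_j\int_{D_j}y_j$.

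If $u\in D_i$ covers $\sigma$ and $i<j$, then $y_j(\sigma)\le\phi_{ij}(\sigma,u)$. The slices covered by no earlier selected turn have total mass $\mathrm{res}(S)$. Therefore
$$\sum_j\int_{D_j}y_j\le\mathrm{res}(S)+\sum_{(i,u)\in S}Z_i(u),\qquad Z_i(u):=\sum_{j>i}\int_{D_j}\phi_{ij}(\cdot,u).$$
A conversation has mass at most $B$, so Jensen's inequality gives $\exp(\frac\lambda B\int_{D_j}\phi)\le1+\frac1B\int_{D_j}(e^{\lambda\phi}-1)$. By independence, each turn $u$ of $D_i$ satisfies
$$\mathbb E\big[e^{\lambda(Z_i(u)-W_i(u))/B}\,\big|\,D_i\big]\le1.$$
Since $x_+\le e^x$, the excess $\big(Z_i(u)-W_i(u)-\frac B\lambda\ln N\big)_+$ has conditional mean at most $B/(\lambda N)$. Summing this excess over all turns, of which there are at most $N$, proves the claim. ∎

## C Proofs for Section 3

### C.1 Upper Bound in Theorem 3.1

Let $J_0$ be a large universal constant. If $\ln J<B^4$ or $J<J_0$, then $\log(B\log J)=O(\log(B+1))$ and the bound follows from Corollary 4.3, whose proof does not use this appendix. Assume otherwise, and set $L:=400\ln J$ and $\lambda:=\frac18\ln L$. Then $T\le L^{1/4}$.

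*The policy.* The clairvoyant calls the LLM only on states that occur. By the Radon–Nikodym theorem, there is $f\ge0$ such that
$$\mathbb E\sum_{(i,u)\in S^*}\varphi(u)=\mathbb E_C\sum_{u\in C}f(u)\varphi(u)\quad\text{for all }\varphi\ge0.\tag{3}$$
Call $u$ *active* at step $j$ if $j-1<TLf(u)$. Run the admission process with $n=J$ and $p_j=\max\{p'_j,p''_j\}$, where
$$p'_j(u):=\min\Big\{\frac1T,\Big(Lf(u)-\frac{j-1}T\Big)_+\Big\},\qquad p''_j(u):=\min\Big\{1,\frac{\sqrt Lf(u)}j\Big\}\mathbf 1\{u\text{ active}\}.$$
Serve every turn that is not admitted by its cheapest option.

*Admission cost.* We have $\sum_jp'_j\le Lf$. If $TLf\le1$, only step $1$ can be active, so $\sum_jp''_j\le\sqrt Lf$. Otherwise
$$\sum_jp''_j\le\int_0^{2TLf}\min\{1,\sqrt Lf/t\}\,dt=\sqrt Lf\big(1+\ln(2T\sqrt L)\big)\le Lf.$$
By (3), the expected admission cost is at most $2L\,\mathbb E\,\mathrm{OPT}$.

*Remaining cost.* By Lemma B.1 its expectation is at most $3\Sigma$, where $\Sigma:=\sum_j\int\beta_j\,d\nu$. Define
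$$F_j(\sigma):=\mathbb E_C\sum_{u\in C[\sigma]}f(u)\mathbf 1\{p_j(u)<1\}.$$
Suppose $\beta:=\beta_j(\sigma)>0$. The $h_i$ are deterministic, so $h_j(\sigma)\le3/(2j)$ and $\beta=\prod_{i<j}(1-h_i(\sigma))$.

An active $u$ with $p_j(u)<1$ has $f(u)\le jp_j(u)/\sqrt L$. By the first bound in (2), these states contribute at most $jTh_j/\sqrt L$ to $F_j$. An inactive $u$ has $Lf(u)=\sum_{i<j}p'_i(u)$. By the second bound in (2), these contribute at most $\frac2L\sum_{i<j}h_i$. Thus
$$F_j(\sigma)\le\frac{3T}{2\sqrt L}+\frac2L\ln\frac1\beta.$$
Separating the cases $\beta\le1/\lambda$ and $\beta>1/\lambda$ gives $e^{\lambda\beta}\ln\frac1\beta\le e\ln\frac1\beta+\lambda e^\lambda$. Also $\beta\ln\frac1\beta\le\beta\ln J+1/J$. So for $J\ge J_0$,
$$\beta e^{\lambda\beta}F_j(\sigma)\le\beta\Big(\tfrac32L^{-1/8}+2\lambda L^{-7/8}+\tfrac{2e}{400}\Big)+\frac1J\le\frac\beta{32}+\frac1J.$$

Apply Lemma B.3 with $S=S^*$. A state that is not $i$-ripe has $p_j(u)<1$, and $e^x-1\le xe^x$. Hence (3) gives
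$$\mathbb E\sum_{(i,u)\in S^*}W_i(u)\le\sum_j\int\beta_je^{\lambda\beta_j}F_j\,d\nu\le\frac\Sigma{32}+B.$$
With Lemma 2.2 and $|S^*|\le\mathrm{OPT}$, we obtain
$$\frac\Sigma{32}\le\Big(B+\frac{B\ln N}\lambda\Big)\mathbb E\,\mathrm{OPT}+B+\frac B\lambda.$$
Here $\ln N=O(\log J)$ and $\lambda=\Theta(\log(B\log J))$, which proves the bound. ∎

### C.2 Lower Bounds in Theorem 3.1

It suffices to prove each of the two terms separately.

**Complementary responses.** Use single turns of unit cost, which are allowed for all $T,\kappa$. Let $J\ge256$, $m:=\lceil J^{3/2}\rceil$ and $\pi:=m^{-1/2}$. With probability $\pi$ a conversation is a target with a uniform label $y\in\{0,1\}^m$. Otherwise it is a uniform source $(s,b)\in[m]\times\{0,1\}$, which fits $y$ if $y_s=b$. Every label is fitted by one member of a *complementary pair* $(s,0),(s,1)$.

A block of $2\lceil\sqrt m\rceil$ sources repeats an index with probability at least $1-e^{-1}$, so it contains a complementary pair with probability at least $1/4$. The first pair is therefore complete after at most $16\sqrt m$ sources and $32$ targets in expectation. The clairvoyant generates the first source and this pair. Two slots suffice, so $\mathbb E\,\mathrm{OPT}\le\mathbb E\,\mathrm{OPT}_2\le35$.

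Let $r:=\lfloor\frac18\log_2J\rfloor$. If a policy ever stores more than $r$ sources with probability at least $1/4$, its expected cost is at least $r/4$. Suppose not. The probability that the complement of a stored source ever arrives while at most $r$ are stored is at most $Jr/(2m)\le1/4$. So before each conversation, with probability at least $1/2$, the cache holds at most $r$ sources and no complementary pair. In that case no stored source fits a uniform label with probability at least $2^{-r}$. The expected cost is then at least
$$\tfrac12J\pi2^{-r}\ge J^{1/8}/4\ge r/4.\tag{4}$$
In both cases the ratio is $\Omega(\log J)$.

**Lucky responses.** This construction is in the spirit of the lower bound of Grandoni et al. (2013). Let $d$ be the largest integer with $2Bd\lceil Bd^2\rceil^{2d}\le J$, and let $q:=\lceil Bd^2\rceil$. Under (1), $d=\Omega(\log J/\log(B\log J))$. With probability $d/J$ a conversation is a target with a uniform label in $[q]$. Otherwise it is a uniform source in $[q]^d$, which fits the labels among its coordinates.

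Let $X$ be the number of sources a policy generates. Each fits at most $d$ labels, and each conversation is independent of the cache it meets. The expected cost is therefore at least
$$\mathbb EX+Bd\,(1-d\,\mathbb EX/q)\ge Bd.$$

All $q^d$ sources appear within $q^{2d}$ source draws in expectation. The targets before that time cost at most $2Bdq^{2d}/J\le1$ in expectation. The clairvoyant generates the first source and, at first appearance, one source for each group of at most $d$ later targets. There are $d$ targets in expectation, so $\mathbb E\,\mathrm{OPT}\le4$. The ratio is at least $Bd/4$. ∎

## D Proofs for Section 4

Let $n:=\lceil J/3\rceil$, and extend the stream to $3n$ conversations, which only adds cost. The three copies are i.i.d. admission processes with $p_j=\min\{1,v_j/j^2\}$. Here $v_j$ is a copy's weight before step $j$, and $s_j$ is its credit in step $j$.

### D.1 Credit and Admission Cost

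**Lemma D.1 (Credit while not ripe).** *On every run of a copy, for every state $u$ and every $i\ge1$,*
$$\sum_{i<j\le n}s_j(u)\,\mathbf 1\{u\text{ is not }i\text{-ripe at step }j\}\le\Lambda c(u).$$

*Proof.* Drop the argument $u$. The weights are nondecreasing, $s_j\le B$ and $c\ge1$. Every counted step has $v_j<(i+1)j\le j^2$.

Consider first the counted steps with $v_j\le j^2/T$. Each multiplies the weight by $1+\eta s_j/c$. Before the last of them the weight has grown by a factor of at most $\kappa J^2$. By concavity, $\ln(1+\eta s_j/c)\ge\frac{s_j}{cB}\ln(1+\eta B)$. These steps therefore contribute at most $cB\ln(\kappa J^2)/\ln(1+\eta B)+B$.

The other counted steps satisfy $i+1\le j<T(i+1)$, so they lie in $\lceil\log_2T\rceil$ blocks of the form $[x,2x)$. On them $s_j=\frac{cT}{\eta j^2}(v_{j+1}-v_j)$. Before the last such step of a block, the weight is below $4x^2$. Each block thus contributes at most $4cT/\eta+B\le5cB/\eta$. Adding the contributions gives the claim. ∎

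**Lemma D.2 (Admission cost).** *Let $\mu_j:=\int\delta_j\,d\nu$. A copy's expected admission cost is at most $2+2\eta\sum_{j\le n}\mu_j$.*

*Proof.* Let $V_j:=\mathbb E\,\mathbb E_C\sum_{u\in C}c(u)v_j(u)$. Then $V_1\le1$, and step $j$ has expected admission cost at most $V_j/j^2$. Given the earlier steps, the mean of $s_j(u)$ is the $\nu$-mass of the open slices that $u$ covers. By Line 8 and (2),
$$\begin{aligned}V_{j+1}-V_j&=\eta j^2\int\mathbb E\Big[\mathbf 1\{\sigma\text{ open at }j\}\ \mathbb E_C\sum_{u\in C[\sigma]}\min\{p_j(u),1/T\}\Big]d\nu\\&\le2\eta j^2\int\mathbb E\big[\mathbf 1\{\sigma\text{ open at }j\}\,h_j(\sigma)\big]d\nu=2\eta j^2(\mu_j-\mu_{j+1}).\end{aligned}$$
Using $\sum_{j>i}j^{-2}\le1/i$ and summing by parts,
$$\sum_{j\le n}\frac{V_j}{j^2}\le2+2\eta\sum_{i<n}i(\mu_i-\mu_{i+1})\le2+2\eta\sum_{i\le n}\mu_i.\qquad∎$$

### D.2 Mixing Two Copies

**Lemma D.3.** $\sum_{j\le n}\int\beta_j^3\,d\nu\le2e^{3/2}\,\Phi(2\Lambda)$.

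*Proof.* Take two independent copies with streams $C^1$ and $C^2$. Independently draw uniform $\xi_i\in\{1,2\}$ and $\chi_i\in\{0,1\}$, and set $D_i:=C_i^{\xi_i}$. Given $\chi$, the conversations $(D_i:\chi_i=1)$ form an i.i.d. stream of length at most $J$; we keep their original indices. Let $S$ minimize $\mathrm{res}(S)+2\Lambda c(S)$ on this stream, with a fixed tie-breaking rule. Then $S$ is a function of $(\chi,D)$, and the minimum has mean at most $\Phi(2\Lambda)$ by Lemma 2.2.

Let $\mathcal E_j(\sigma)$ be the event that

- $\sigma$ is stalled at step $j$ in both copies, and
- no $D_i$ with $i<j$ and $\chi_i=1$ contains a state that covers $\sigma$ and is $i$-ripe at step $j$ in copy $3-\xi_i$.

This event is determined by the conversations, admission coins, $\xi_i$ and $\chi_i$ of the steps before $j$.

*Step 1: $\Pr\mathcal E_j(\sigma)\ge e^{-3/2}\beta^3$, where $\beta:=\beta_j(\sigma)$.* Assume $\beta>0$. Let $E^a$ be the event that $\sigma$ is stalled at step $j$ in copy $a$. Let $I_i^a$ indicate that $C_i^a$ contains a state that covers $\sigma$ and is $i$-ripe at step $j$ in the other copy. Put $X^a:=\sum_{i<j}I_i^a$. Given both runs, the second condition has probability
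$$\prod_{i<j}\Big(1-\frac{I_i^1+I_i^2}4\Big)\ge2^{-(X^1+X^2)/2}.$$
Given a run of copy 2 in $E^2$, the $I_i^1$ are independent, and their means sum to at most $3/2$ by Lemma B.2. Hence $\mathbb E[2^{X^1}\mathbf 1_{E^2}]\le e^{3/2}\beta$. Since $\Pr(E^1\cap E^2)=\beta^2$,
$$\mathbb E\big[2^{X^1}\mid E^1\cap E^2\big]\le e^{3/2}/\beta.$$
The same bound holds for $2^{X^2}$ and, by Cauchy–Schwarz, for $2^{(X^1+X^2)/2}$. Jensen's inequality for $x\mapsto1/x$ now gives $\Pr\mathcal E_j(\sigma)\ge\beta^2\cdot e^{-3/2}\beta$.

*Step 2: charging.* Let $Q:=\sum_j\chi_j\int_{D_j}\mathbf 1\{\mathcal E_j(\sigma)\}$. Since $(\chi_j,D_j)$ is independent of the earlier steps, Step 1 gives
$$\mathbb EQ\ge\tfrac12e^{-3/2}\sum_j\int\beta_j^3\,d\nu.$$
Assign each slice counted in $Q$ to the first turn of $S$ from an earlier conversation that covers it. The unassigned slices have mass at most $\mathrm{res}(S)$. Let $Y_j(i,u)$ be the mass from $D_j$ assigned to $(i,u)\in S$.

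The selection $S$, the masses $Y_j(i,u)$ and the signs $\xi_i$ with $i<j$ are functions of $(\chi,D)$ and the steps before $j$. The sign $\xi_j$ is uniform and independent of all these, because $C_j^1$ and $C_j^2$ have the same law. Therefore
$$\mathbb E\sum_{(i,u)\in S}\sum_{j>i}Y_j(i,u)=2\,\mathbb E\sum_{(i,u)\in S}\sum_{j>i}Y_j(i,u)\mathbf 1\{\xi_j\ne\xi_i\}.$$
Fix $(i,u)\in S$ and let $a:=3-\xi_i$. Suppose $\xi_j=a$ and $Y_j(i,u)>0$. Then $D_j=C_j^a$, and the assigned slices are open in copy $a$ and covered by $u$. So $Y_j(i,u)$ is at most the credit $s_j(u)$ in copy $a$. By the definition of $\mathcal E_j$, the state $u$ is not $i$-ripe at step $j$ in that copy. Lemma D.1 bounds the inner sum on the right by $\Lambda c(u)$. Thus
$$\mathbb EQ\le\mathbb E[\mathrm{res}(S)+2\Lambda c(S)]\le\Phi(2\Lambda).\qquad∎$$

### D.3 Proof of Theorem 4.1

In each of the three conversations of step $j$, Line 6 pays only for slices that are open at step $j$ in all three copies. The copies are independent, and these conversations are independent of the earlier steps. By Lemmas B.1 and D.3,
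$$\mathbb EG\le3\sum_j\int\delta_j^3\,d\nu\le162\,e^{3/2}\,\Phi(2\Lambda)\le730\,\Phi(2\Lambda).$$

For $A$, use Lemma B.3 with $\lambda=1$. Stalled slices are open, and $e^x-1\le2x$ on $[0,1]$. So by Lemma D.1,
$$W_i(u)\le2\,\mathbb E\sum_{j>i}s_j(u)\mathbf 1\{u\text{ is not }i\text{-ripe at step }j\}\le2\Lambda c(u).$$
Choose $S$ to minimize $\mathrm{res}(S)+(2\Lambda+B\ln N)c(S)$. With Lemma B.1, this gives $\sum_j\mu_j\le48\big(\Phi(2\Lambda+B\ln N)+B\big)$. Apply Lemma D.2 to each of the three copies. ∎

### D.4 Proof of Theorem 4.2

The instance reveals a hidden path in a tree, as in Fotakis (2008), with geometric frequencies replacing the adversarial order. Let $q:=\lceil2B\rceil$ and $d:=\lfloor\ln(J/B)/\ln(4B+2)\rfloor$, so that $B(2q)^d\le J$. We may assume $d\ge1$.

Draw $x^*$ uniformly from $[q]^d$. With probability $\pi:=q^{-d}/B\le1/2$ a conversation is a target. It has a level in $[d]$ with $\Pr(\text{level}\ge\ell)=2^{1-\ell}$, and its label is the prefix of $x^*$ of that length. Otherwise the conversation is a uniform source in $[q]^d$, which fits its own prefixes. Only the law depends on $x^*$.

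The clairvoyant generates the first source and the first $x^*$. The expected number of targets before the first $x^*$ is at most $\pi q^d/(1-\pi)\le2/B$. So $\mathbb E\,\mathrm{OPT}\le4$ for every $x^*$.

Let $E_\ell$ be the event that some target has level at least $\ell$ and the first such target has level exactly $\ell$. Since $J\pi2^{1-d}\ge2$, we have $\Pr E_\ell\ge\frac12(1-e^{-2})\ge\frac14$. On $E_\ell$, let $X_\ell$ count the sources generated before that target that agree with $x^*$ in the first $\ell-1$ coordinates.

Condition on the types and levels of all conversations, all sources and tags, the policy's coins, and $x^*_1,\dots,x^*_{\ell-1}$. This determines $E_\ell$ and the sources counted by $X_\ell$, while $x^*_\ell$ remains uniform. On $E_\ell$, the target costs $B$ with conditional probability at least $1-X_\ell/q$. Moreover, in conditional expectation at least $X_\ell/2$ of these sources first disagree with $x^*$ at coordinate $\ell$.

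For different $\ell$, these targets are distinct and these sets of sources are disjoint. Since $q\ge2B$, the expected cost is at least
$$\sum_{\ell=1}^d\mathbb E\Big[\mathbf 1_{E_\ell}\Big(B-\frac{BX_\ell}q+\frac{X_\ell}2\Big)\Big]\ge\frac{Bd}4.$$
Some fixed $x^*$ gives at least this average. ∎

### D.5 Proof of Corollary 4.3

For $x\ge2$ we have $\log_2x\le\sqrt x+1$. Taking $x=B+1$ gives $1+\eta B\ge\sqrt{B+1}$. Hence both $\Lambda$ and $\eta B\ln N$ are
$$O\big(B\log J/\log(B+1)+B\log^2(B+1)\big).$$
Theorem 4.1, Lemma 2.2 and $\mathrm{OPT}\ge1$ give the upper bound. Under (1) the first term dominates, and Theorem 4.2 matches it. ∎

## E Proofs for Section 5

Part (b) of Theorem 5.1 follows from the first instance of Appendix C.2. There $\mathbb E\,\mathrm{OPT}_k\le35$, and (4) applies to every policy with at most $r$ slots. We prove part (a), writing $O_k:=\mathbb E\,\mathrm{OPT}_k$.

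*Step 1: the clairvoyant's caches generalize.* Let $\ell_j(\mathcal M):=\sum_{z\in C_j}g_{\mathcal M}(z)$ and $\bar\ell(\mathcal M):=\mathbb E_C\sum_{z\in C}g_{\mathcal M}(z)$. Let $\mathcal M_j^*$ be the clairvoyant's cache at the start of conversation $j$. As in Lemma 2.2, $\sum_j\ell_j(\mathcal M^*_j)\le B\cdot\mathrm{OPT}_k$.

If it makes $s\le\mathrm{OPT}_k$ calls, these caches have one of at most $(NJ)^s$ descriptions. A description lists the position of each call and the last conversation that starts with its response stored (its own conversation if there is none). For a fixed description, ignoring positions that do not occur, $\mathcal M_j$ depends only on $C_1,\dots,C_{j-1}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the sum
$$H:=\sum_j\big(\bar\ell(\mathcal M_j)/2-\ell_j(\mathcal M_j)\big)$$
satisfies $\mathbb Ee^{H/B}\le1$. Thus $\mathbb E\big(H-Bs\ln(2NJ)\big)_+\le B(2NJ)^{-s}$, and these bounds sum to at most $2B$ over all descriptions and all $s$. It follows that
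$$\mathbb E\sum_j\bar\ell(\mathcal M_j^*)=O(O_k\log J).$$

*Step 2: a small selection.* For each power of two $t\le J$, let $\widehat{\mathcal M}_t$ minimize $\bar\ell$ over sets of at most $k$ turns preceding conversation $t$. Let $S$ be the union of these sets, so $|S|\le k\log_2J$. For $t\le j<2t$,
$$\mathbb E\,\ell_j(\widehat{\mathcal M}_t)=\mathbb E\,\bar\ell(\widehat{\mathcal M}_t)\le\mathbb E\,\bar\ell(\mathcal M^*_{\lceil j/2\rceil}).$$
By Step 1, $\Phi(x)=O(O_k\log J+xk\log J)$. Lemma 2.2 also gives $\Phi(x)\le(x+B)O_k$. Since $\Lambda=O(\eta^{-1}\log J)$, Theorem 4.1 yields a constant $C_1\ge1$, depending only on $T$ and $\kappa$, such that
$$\mathbb E[G+A/\eta]\le\begin{cases}C_1\big(O_k\ln J+\eta^{-1}k\ln^2J\big)&\text{for all }\eta\in(0,1],\\ C_1O_k\ln J&\text{for }\eta=1.\end{cases}\tag{5}$$

*Step 3: restarts.* Let $K:=8C_1k\ln^2J$. Run $r=0,1,\dots$ starts DWA-MT afresh with an empty cache and $\eta=2^{-r}$. It is aborted at the first conversation boundary at which $G+A/\eta\ge K2^r$. Each run stores at most $K+B$ responses and costs at most $K2^r+B$. The remaining conversations are i.i.d. at every restart, so (5) applies to each run.

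Let $r^*$ be the least $r\ge0$ with $K2^r\ge8C_1O_k\ln J$. By Markov's inequality, each run $r\ge r^*$ is aborted with conditional probability at most $1/4$. Given that run $0$ is aborted, the later runs therefore cost $O(K2^{r^*})$ in expectation.

If $r^*\ge1$, this is $O(O_k\log J)$ by the minimality of $r^*$. If $r^*=0$, it is $O(K)$, and by (5) run $0$ is aborted with probability at most $C_1O_k\ln J/K$. Run $0$ itself costs at most $C_1O_k\ln J$ in expectation. In both cases the total is $O(O_k\log J)$. ∎
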